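# Exact tests of a nonparametric latent variable model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimates of a common factor analysis model rest on the independence of latent variables and errors, none of which is observed. We ask whether this assumption can be tested exactly, i.e., with rejection probability $\alpha$ whatever their distributions are. For given coefficients we construct such a test by exchanging errors between two subjects. Among densities with a zero-free characteristic function, it detects every alternative that any exact test can detect. For an arbitrary set of admissible coefficients we then determine all densities that exact tests can detect. Nontrivial exact tests exist if and only if one of finitely many fixed linear combinations of the manifest variables is known to be free of the latent variables. With unknown coefficients, every exact or unbiased test therefore has power $\alpha$ against every density, although conservative tests can have power tending to one.

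*AMS classification:* Primary 62G10; secondary 62H25, 43A45.

*Key words and phrases:* Common factor analysis, goodness of fit, similar tests, randomization tests, spectral synthesis.

## 1 Introduction

A common factor analysis model explains the dependence between many measurements by a few unobserved quantities. Kelava, Kohler and Krzyżak (2014) consider the model

$$X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y^{(k)}=b_kZ_2+\epsilon_{d+k}\quad(k=1,\dots,l).\tag{1}$$

Here $d,l\ge3$, $a_1=b_1=1$, all coefficients are nonzero, and $(Z_1,Z_2),\epsilon_1,\dots,\epsilon_{d+l}$ are independent with unspecified distributions. They choose values of the latent variables so that these values and the residuals look as independent as possible. They prove consistency when the model is true and the characteristic function of $(X,Y)$ has no zeros.

Their procedure returns latent values for any data, so one would like to check the model first. If the latent variables and errors were observed, a permutation test of independence would have rejection probability exactly $\alpha$, for all distributions and sample sizes. We ask whether such a test still exists when none of these variables is observed, and what it can detect.

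For given coefficients it does exist. Exchanging two errors between two subjects cannot be carried out on the data, but its effect on all but one linear coordinate of the data is known. This yields an exact test which needs no moments, no densities and no fitted model (Theorem 1).

We then allow an arbitrary set of coefficients and describe the densities that exact tests can detect (Theorem 2). The answer depends only on the *linear* restrictions which the coefficients satisfy, and it takes the form of product identities for the characteristic function. If this function has no zeros, identities with four factors suffice, and two suffice in model (1) with given coefficients. Without that assumption no fixed number suffices (Theorem 3).

### 1.1 Discussion of related results

Identification of models like (1) goes back to Kotlarski (1967). For estimation see also Bonhomme and Robin (2010), who use second derivatives of the logarithm of the characteristic function, and Kohler, Müller and Walk (2014).

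The classical checks of a factor model are Spearman's tetrads and other polynomials in the covariances, cf. Drton, Sturmfels and Sullivant (2007). Schkoda and Drton (2023) use higher cumulants in models with independent latent variables. Without normality such tests are only asymptotically valid, and they examine finitely many moments.

Closest to our test are the triad condition of Cai et al. (2019) and the generalized independent noise condition of Xie et al. (2020). In model (1) they say that a linear combination which eliminates the latent variables is independent of the manifest variables it does not involve. For given coefficients this can be tested by permutations. Remark 2 shows that these conditions miss alternatives which our test detects.

Our product identities have a known finite counterpart. With one latent variable, unit coefficients and a finite abelian group in place of $\mathbb R$, they are the binomial invariants of phylogenetics, see Evans and Speed (1993) and Sturmfels and Sullivant (2005). Casanellas, Fernández-Sánchez and Michałek (2015) give invariants of low degree for nonzero Fourier coordinates. On the real line a test is an arbitrary bounded measurable function, and the main work is to show that such functions give no further restrictions.

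Exact tests with nuisance parameters are studied for exponential families in Linnik (1968). Hoeffding (1977) and Mattner (1993) give families which have unbiased estimates of zero but no bounded ones. Corollary 3 shows that the absolutely continuous distributions of model (1) behave in the same way. Unlike the impossibility theorem of Shah and Peters (2020), this is not caused by a dense null hypothesis, as Corollary 1 shows.

We borrow the randomization argument from Hoeffding (1952), the kernel statistic from Gretton et al. (2012), and the method of finite differences from Kagan, Linnik and Rao (1973). We also use a standard approximation from spectral synthesis, cf. Rudin (1962), Chapter 7. We know of no earlier description of the alternatives which exact tests of a nonparametric factor model can detect.

### 1.2 Notation

The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, and $\varphi_Q$ is the characteristic function of a distribution $Q$. Densities refer to Lebesgue measure.

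For a $p\times q$ matrix $\Lambda$, let $\mathcal M(\Lambda)$ be the set of distributions of

$$V=\Lambda Z+\epsilon,\qquad Z,\epsilon_1,\dots,\epsilon_p\text{ independent}.$$

The components of $Z$ may be dependent. Model (1) is the case $V=(X,Y)$, $p=d+l$, $q=2$.

We obtain the subset $\mathcal M_0(\Lambda)$ by requiring in addition that $\mathbf E\epsilon_j=0$, and that the densities of $Z$ and of each $\epsilon_j$ are finite mixtures of translates of the standard normal density, with zero-free characteristic functions. In model (1) these distributions satisfy the assumptions of Lemma 1 of Kelava, Kohler and Krzyżak (2014). For a set $\mathcal A$ of matrices, $\mathcal M(\mathcal A)$ and $\mathcal M_0(\mathcal A)$ denote the unions over $\Lambda\in\mathcal A$.

The data are independent observations $V_1,\dots,V_n$ with distribution $Q$. A (randomized) test is a measurable function $h:\mathbb R^{n\times p}\to[0,1]$, and its power is $\beta_h(Q)=\int h\,dQ^n$. We fix $\alpha\in(0,1)$ and call $h$ *exact* on a class of distributions if $\beta_h=\alpha$ on this class. The classical term is *similar*.

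### 1.3 Outline

Section 2 constructs the test for model (1). Section 3 treats arbitrary exact tests and arbitrary sets of coefficients. Section 4 contains the proofs.

## 2 Testing a common factor analysis model with given coefficients

In this section $\Lambda$ is the matrix of model (1), and $(\lambda_1,\dots,\lambda_p)=(a_1,\dots,a_d,b_1,\dots,b_l)$. Let $\mathcal J$ be the set of pairs $J=\{j,k\}$, $j<k$, of coordinates which measure the same latent variable. For $J\in\mathcal J$ set

$$v_J=\frac{\lambda_je_j+\lambda_ke_k}{\sqrt{\lambda_j^2+\lambda_k^2}},\qquad w_J=\frac{\lambda_ke_j-\lambda_je_k}{\sqrt{\lambda_j^2+\lambda_k^2}}.$$

Given two independent observations $V$ and $V'$, let $R$ and $R'$ consist of their coordinates outside $J$, and define

$$U_J(V,V')=\big(v_J^T(V+V'),\ w_J^TV,\ w_J^TV',\ R,\ R'\big)\in\mathbb R^{2p-1}.$$

Let $\sigma$ be the map which exchanges the second and third coordinates of this vector.

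**Lemma 1.** *If $Q\in\mathcal M(\Lambda)$, then $U_J$ and $\sigma U_J$ have the same distribution for every $J\in\mathcal J$.*

We measure the failure of this symmetry by

$$\rho(Q,\Lambda)=\frac1{|\mathcal J|}\left(\sum_{J\in\mathcal J}\int\left|\mathbf Ee^{i\tau^TU_J}-\mathbf Ee^{i\tau^T\sigma U_J}\right|^2\gamma(d\tau)\right)^{1/2},$$

where $\gamma$ is the standard normal distribution on $\mathbb R^{2p-1}$.

To define the test, let $n\ge2$ and $N=\lfloor n/2\rfloor$. Draw $J_1,\dots,J_N$ uniformly from $\mathcal J$ and $\zeta$ uniformly from $[0,1]$, independently of each other and of the data. Put $U_i=U_{J_i}(V_{2i-1},V_{2i})$. For $s\in\{-1,1\}^N$ let

$$W(s)=2\sum_{i,i':\,J_i=J_{i'}}s_is_{i'}\left(e^{-|U_i-U_{i'}|^2/2}-e^{-|U_i-\sigma U_{i'}|^2/2}\right).$$

With $\mathbf 1=(1,\dots,1)$, the *exchange test* rejects if the $p$-value

$$\pi_n(\Lambda)=2^{-N}\big(\#\{s:W(s)>W(\mathbf 1)\}+\zeta\cdot\#\{s:W(s)=W(\mathbf 1)\}\big)$$

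is at most $\alpha$.

**Theorem 1.**

*a) The exchange test is exact on $\mathcal M(\Lambda)$.*

*b) For $\alpha'\in(0,1)$, its power is at least $1-\alpha'$ whenever*

$$\rho(Q,\Lambda)\ge\sqrt{\frac2N}\left(\frac1{\sqrt\alpha}+\frac1{\sqrt{\alpha'}}\right).$$

*In particular, its power tends to one if $\rho(Q,\Lambda)>0$.*

*c) Assume that $Q$ has a density, that $\varphi_Q$ has no zeros, and that $\rho(Q,\Lambda)=0$. Then, for every sample size, every test which is exact on $\mathcal M_0(\Lambda)$ has power $\alpha$ at $Q$.*

Unknown coefficients can be handled by inverting the test. We use the same $J_i$ and $\zeta$ for all $\Lambda$. By the *tetrad* of $Q$ we mean the determinant of $(\operatorname{Cov}(X^{(j)},Y^{(k)}))_{j,k=1,2}$.

**Corollary 1.** *Let $\mathcal A$ be a set of matrices of model (1), and let $C_n=\{\Lambda\in\mathcal A:\pi_n(\Lambda)>\alpha\}$. If $Q\in\mathcal M(\Lambda)$ with $\Lambda\in\mathcal A$, then $\mathbf P\{\Lambda\in C_n\}=1-\alpha$. If*

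$$\inf_{\Lambda\in\mathcal A}\rho(Q,\Lambda)>0,\tag{2}$$

*then with probability one $C_n$ is empty for all large $n$. Condition (2) holds if $\mathcal A$ is compact and $\rho(Q,\cdot)$ has no zero in $\mathcal A$. It holds for every $\mathcal A$ if $Q$ has finite second moments and a nonzero tetrad.*

Thus rejecting when $C_n$ is empty gives a conservative test of $\mathcal M(\mathcal A)$.

**Remark 1.** Theorem 1 c) says which alternatives can be detected. It does not say that the exchange test is the most powerful exact test against them.

**Remark 2.** Independent noise conditions do not imply the symmetry of Lemma 1. Let $P=N(0,\Lambda\Lambda^T+2I)$, and let $\kappa(t)=\prod_B(\sum_{j\in B}\lambda_jt_j)^2$, where $B$ runs through the nonempty sets of coordinates measuring the same latent variable. For small $\eta>0$,

$$\varphi_Q(t)=\varphi_P(t)+\eta\,\kappa(t)e^{-|t|^2/2}$$

is the zero-free characteristic function of a density, because the perturbation has lighter tails than $P$.

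If $w\ne0$, $\Lambda^Tw=0$ and $r$ vanishes on the support of $w$, then $\kappa(xw+r)=0$ for all $x$. So under $Q$, as under $P$, the variable $w^TV$ is independent of the coordinates it does not involve.

On the other hand, $\rho(Q,\Lambda)=0$ would imply $\partial_{w_J}\partial_p\log(\varphi_Q/\varphi_P)=0$ for $J=\{1,2\}$, by (12) below. The lowest Taylor term would give $\partial_{w_J}\partial_p\kappa=0$. This is false, since $\kappa$ is the product of a polynomial in $t_1,\dots,t_d$ which varies along $w_J$ and a polynomial in the other coordinates which varies with $t_p$.

## 3 Exact tests for an arbitrary set of coefficients

From now on $\mathcal A$ is any nonempty set of $p\times q$ matrices. A manifest variable may depend on several latent variables.

Let $L$ be a linear subspace of $\mathbb R^p$. Borrowing a word from the theory of Latin squares, we call a pair of $n\times p$ matrices $T,T'$ with rows $t_i,t_i'$ an *$L$-trade of size $n$* if

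- every column of $T'$ is a permutation of the corresponding column of $T$, and
- $t_i-t_i'\in L^\perp$ for $i=1,\dots,n$.

Let $\mathcal B_n(L)$ be the set of distributions $Q$ such that

$$\prod_{i=1}^n\varphi_Q(t_i)=\prod_{i=1}^n\varphi_Q(t_i')\tag{3}$$

for all $L$-trades of size $n$. Appending a zero row shows that these sets decrease in $n$. Their intersection is denoted by $\mathcal B_\infty(L)$.

All identities (3) hold if

$$\varphi_Q(t)=\psi_0(t)\prod_{j=1}^p\psi_j(t_j),\qquad\psi_0(t+w)=\psi_0(t)\quad(w\in L^\perp),\tag{4}$$

for some continuous complex functions $\psi_0,\dots,\psi_p$. In particular, $\mathcal M(\Lambda)\subseteq\mathcal B_\infty(L)$ if $L$ contains the range of $\Lambda$.

Finite unions of linear subspaces are closed under finite intersections. Being algebraic sets, they also satisfy the descending chain condition. So there is a smallest such union containing the ranges of all $\Lambda\in\mathcal A$. We write it as

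$$L_1\cup\dots\cup L_m,$$

with no $L_r$ contained in another. A real vector space is not a finite union of proper subspaces, so each range lies in a single $L_r$. Hence

$$\mathcal M(\mathcal A)\subseteq\mathcal B:=\mathcal B_\infty(L_1)\cup\dots\cup\mathcal B_\infty(L_m).$$

The next theorem shows that a density can be detected by an exact test if and only if it lies outside $\mathcal B$.

**Theorem 2.**

*a) Let $h$ be a test based on $n$ observations which is exact on $\mathcal M_0(\mathcal A)$. Then $\beta_h(Q)=\alpha$ for every $Q\in\mathcal B_n(L_1)\cup\dots\cup\mathcal B_n(L_m)$ which has a density.*

*b) There are tests $h_n$ based on $n$ observations such that $\beta_{h_n}(Q)\ge\alpha$ for all $Q$, $\beta_{h_n}(Q)=\alpha$ for all $Q\in\mathcal B$, and $\beta_{h_n}(Q)\to1$ for all $Q\notin\mathcal B$.*

The assumption that the characteristic function has no zeros reduces the identities (3) to those of small size.

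**Theorem 3.**

*a) Assume that $\varphi_Q$ has no zeros. For every subspace $L$, the statements $Q\in\mathcal B_4(L)$, $Q\in\mathcal B_\infty(L)$ and (4) are equivalent.*

*b) If moreover $L$ is the range of a matrix $\Lambda$ of model (1), they are also equivalent to $Q\in\mathcal B_2(L)$ and to $\rho(Q,\Lambda)=0$.*

*c) If $L$ is as in b), then for every $n$ there is a distribution with a density in $\mathcal B_n(L)\setminus\mathcal B_\infty(L)$.*

We call a test *trivial* if its power is $\alpha$ at every distribution with a density.

**Corollary 2.** *Let $p\ge2$. A nontrivial test which is exact on $\mathcal M(\mathcal A)$ exists for some sample size if and only if there are finitely many nonzero vectors $w_1,\dots,w_k$ such that every $\Lambda\in\mathcal A$ satisfies $\Lambda^Tw_i=0$ for some $i$. The same holds with $\mathcal M_0(\mathcal A)$ in place of $\mathcal M(\mathcal A)$.*

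**Proof.** If there are no such vectors, then $m=1$ and $L_1=\mathbb R^p$. Every trade then has $T=T'$, so Theorem 2 a) applies to all densities.

Otherwise all $L_r$ are proper subspaces. Choose $c\notin\bigcup_rL_r$ with $c_1c_2\neq0$. Let $Q$ be the distribution of $c\xi+\xi'$, where $\xi$ is standard exponential and $\xi'$ is an independent standard normal vector. For each $r$ there is $w\in L_r^\perp$ with $w^Tc\ne0$, and then $\partial_w\partial_1\partial_2\log\varphi_Q(0)\neq0$. This excludes (4). So $Q\notin\mathcal B$ by Theorem 3 a), and Theorem 2 b) applies. □

**Corollary 3.** *Let $\mathcal A$ be the set of all matrices of model (1). Then every test which is exact on $\mathcal M_0(\mathcal A)$ is trivial. So is every unbiased test, i.e., every test with power at most $\alpha$ on $\mathcal M(\mathcal A)$ and at least $\alpha$ at all other distributions with a density.*

**Proof.** Take $a_j=x^{j-1}$ and $b_k=x^{k-1}$. For $w\neq0$, the equation $\Lambda^Tw=0$ has only finitely many solutions $x$. So Corollary 2 gives the first claim.

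Let $h$ be unbiased and $P\in\mathcal M_0(\mathcal A)$. Choose a nondegenerate normal distribution $P'$ with the same mean and a nonzero tetrad. The tetrad of $P_\eta=(1-\eta)P+\eta P'$ is a nonzero polynomial in $\eta$.

Every member of $\mathcal M(\mathcal A)$ with finite second moments has tetrad zero. Indeed, its independent summands are square integrable, and $\operatorname{Cov}(X^{(j)},Y^{(k)})=a_jb_k\operatorname{Cov}(Z_1,Z_2)$. Hence $\beta_h(P_\eta)\ge\alpha$ for small $\eta>0$. Letting $\eta\to0$ gives $\beta_h(P)=\alpha$, so $h$ is exact on $\mathcal M_0(\mathcal A)$. □

**Remark 3.** The proof shows that a single unknown real parameter can make all exact tests trivial, whereas any finite list of candidate coefficients in (1) admits nontrivial ones. If $a$ is known and $b$ is not, then $m=1$ and $L_1=\mathbb Ra\times\mathbb R^l$. Exact tests can then examine the errors of $X$, but they cannot see dependence among the errors of $Y$.

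**Remark 4.** The factors in (4) need not be characteristic functions. An example is a normal distribution with covariance $\Lambda C\Lambda^T+D$, where the diagonal matrix $D$ has a negative entry. This is known as a Heywood case. For given coefficients, the only alternatives with a density and a zero-free characteristic function that escape all exact tests are thus the nonparametric Heywood cases.

**Remark 5.** For $m=1$, Theorem 2 a) is sharp for each $n$. If (3) fails at $Q$, then

$$h(x)=\alpha+\operatorname{Re}\big(z\,(e^{i\langle T,x\rangle}-e^{i\langle T',x\rangle})\big)$$

is exact and has power above $\alpha$ at $Q$ for a suitable small $z\in\mathbb C$.

For example, in Kotlarski's model $V=(Z+\epsilon_1,Z+\epsilon_2)$ every trade of size two merely reorders the rows. Size three gives the nontrivial identity

$$\varphi(x,y+c)\,\varphi(y,z+c)\,\varphi(z,x+c)=\varphi(y,x+c)\,\varphi(z,y+c)\,\varphi(x,z+c),$$

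whose six arguments form the Thomsen figure of web geometry. So three subjects are necessary and sufficient for a nontrivial exact test of that model.

## 4 Proofs

### 4.1 Proof of Lemma 1.

Write $V=\Lambda Z+\epsilon$ and $V'=\Lambda Z'+\epsilon'$. Exchanging $(\epsilon_j,\epsilon_k)$ with $(\epsilon_j',\epsilon_k')$ preserves the joint distribution of all latent variables and errors. It changes neither $V+V'$ nor $R$ nor $R'$. Since $\Lambda^Tw_J=0$, it exchanges $w_J^TV=w_J^T\epsilon$ with $w_J^TV'=w_J^T\epsilon'$. □

### 4.2 Proofs of Theorem 1 and Corollary 1.

Let $\mathcal H$ be the $L_2$ space of the product of counting measure on $\mathcal J$ and $\gamma$. Define

$$\xi_r(J,\tau)=1_{\{J_r=J\}}\left(e^{i\tau^TU_r}-e^{i\tau^T\sigma U_r}\right)\qquad(r=1,\dots,N).$$

These are independent and identically distributed elements of $\mathcal H$. Since $\sigma$ is an orthogonal involution, integration with respect to $\gamma$ gives

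$$W(s)=\Big\|\sum_rs_r\xi_r\Big\|^2,\qquad\|\xi_r\|^2\le2,\qquad\|\mathbf E\xi_r\|=\rho(Q,\Lambda).$$

a) By Lemma 1, $\xi_r$ and $-\xi_r$ have the same distribution. So we may replace $(\xi_r)_r$ by $(s_r^*\xi_r)_r$, where $s^*$ is an independent uniform sign vector. Given $(\xi_r)_r$, the $p$-value then becomes the randomized rank of $W(s^*)$ among all values $W(s)$, which is uniform on $[0,1]$.

b) The average of $W(s)$ over $s$ is $\sum_r\|\xi_r\|^2\le2N$. Markov's inequality yields

$$\pi_n(\Lambda)\le2N/W(\mathbf 1).\tag{5}$$

Hence $\pi_n(\Lambda)>\alpha$ implies $\|\sum_r\xi_r\|<\sqrt{2N/\alpha}$. Under the condition of b) this implies $\|\sum_r(\xi_r-\mathbf E\xi_r)\|>\sqrt{2N/\alpha'}$. The second moment of this norm is at most $2N$, so the event has probability at most $\alpha'$.

c) This follows from Theorem 3 b) and Theorem 2 a) with $\mathcal A=\{\Lambda\}$.

The first claim of Corollary 1 is part a). For the others, note that $\xi_r$ depends on $\Lambda$ only through $(v_J)_{J\in\mathcal J}$, because $w_J$ is $v_J$ rotated by a right angle. The definition makes sense for every point $(v_J)_J$ of a product of unit circles. On this compact set, $\xi_r$ is a bounded continuous function with values in $\mathcal H$.

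Hence $\rho$ extends continuously to this set, and the strong law of large numbers in separable Banach spaces shows that $\sqrt{W(\mathbf 1)}/N\to\rho$ uniformly with probability one. Together with (2) and (5) this gives $\sup_{\Lambda\in\mathcal A}\pi_n(\Lambda)\to0$. The claim for compact $\mathcal A$ follows from continuity.

Finally, suppose that the extension of $\rho$ has a zero. At this point, for $J=\{1,2\}$, the vectors $(w_J^TV,R)$ and $(w_J^TV',R)$ have the same distribution. So a nonzero linear combination of $X^{(1)}$ and $X^{(2)}$ is independent of $Y$, and the tetrad vanishes. A nonzero tetrad therefore implies (2). □

### 4.3 Proof of Theorem 2.

Part a) takes five steps, and a sixth step proves part b).

Averaging over the orderings of the observations does not change the power, so we assume that $h$ is invariant under permutations of the rows. Fix $L\in\{L_1,\dots,L_m\}$ and a distribution $Q\in\mathcal B_n(L)$ with a density.

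Let $\mathcal W$ be the algebra of Fourier transforms $\hat\theta(T)=\int e^{i\langle T,x\rangle}\theta(x)\,dx$ of complex integrable functions on $\mathbb R^{n\times p}$, with norm $\|\hat\theta\|=\|\theta\|_1$. The norm is submultiplicative, and $C_c^\infty$ is a dense subspace.

Let $G$ be the group of all maps of $\mathbb R^{n\times p}$ which permute the entries within each column. Put

$$I(\hat\theta)=\int(h(x)-\alpha)\,\theta(x)\,dx,\qquad I_g(\Psi)=I(\Psi\circ g^{-1})\quad(g\in G).$$

These functionals on $\mathcal W$ have norm at most one. The function $\Theta(T)=\prod_i\varphi_Q(t_i)$ belongs to $\mathcal W$, and our goal is $I(\Theta)=0$.

*In the first step* we show that

$$\sum_{g\in G}I_g\big(T\mapsto F((gT)\Lambda)\,\Psi(T)\big)=0\tag{6}$$

for all $\Lambda\in\mathcal A$, $F\in C_c^\infty(\mathbb R^{n\times q})$ and $\Psi\in\mathcal W$.

For complex $f_0\in L_1(\mathbb R^q)$ and $f_1,\dots,f_p\in L_1(\mathbb R)$ let

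$$H(f_0,\dots,f_p)=I\Big(T\mapsto\prod_{i=1}^n\Big(\hat f_0(\Lambda^Tt_i)\prod_{j=1}^p\hat f_j(t_{ij})\Big)\Big).$$

This is a continuous polynomial, homogeneous of degree $n$ in each argument.

Suppose first that each $f_j$ is a finite mixture of translates of the standard normal density in which one weight exceeds $1/2$. Then no $\hat f_j$ has a zero. If $f_1,\dots,f_p$ have mean zero, exactness gives $H=0$. The condition on the means can be dropped, since it can be restored by adding a distant component with arbitrarily small weight.

For fixed centers, $H$ is a polynomial in the weights. By homogeneity it vanishes on a nonempty open set of real weights, and therefore for all complex weights. By Wiener's theorem, the translates of an integrable function with a zero-free Fourier transform span a dense subspace of $L_1$ (Rudin (1962), Section 7.2). Hence $H$ vanishes identically.

Now substitute $f_j=\sum_{i=1}^nc_{ij}f_{ij}$ and take the coefficient of $\prod_{i,j}c_{ij}$. With $F(S)=\prod_i\hat f_{i0}(s_i)$ and $\Psi(T)=\prod_i\prod_{j\ge1}\hat f_{ij}(t_{ij})$, this gives

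$$I\Big(T\mapsto\sum_\pi F((\pi T)\Lambda)\sum_{g\in G}\Psi(g^{-1}T)\Big)=0,$$

where $\pi$ runs through the permutations of the rows. Both $I$ and the sum over $g$ are invariant under these permutations, so all $\pi$ contribute equally. This proves (6) for such products.

The function $T\mapsto F(T\Lambda)$ is the Fourier transform of a measure whose total variation is at most the $L_1$ norm of the inverse transform of $F$. The left side of (6) is therefore a bounded bilinear form. Since products span dense subspaces of the $L_1$ spaces, (6) follows.

*In the second step* we localize (6). For $g,g'\in G$ define the linear subspace

$$E_{g,g'}=\{T:\text{ all rows of }gT-g'T\text{ belong to }L^\perp\}.$$

Fix a matrix $T^*$, and call $g$ and $g'$ equivalent if $T^*\in E_{g,g'}$. We claim that there is an open ball $O$ around $T^*$ such that

$$\sum_{g\in\Gamma}I_g(\Psi)=0\tag{7}$$

for every equivalence class $\Gamma$ and every $\Psi\in\mathcal W$ supported in $O$.

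For each inequivalent pair $g,g'$, choose a row of $gT^*-g'T^*$ outside $L^\perp$. Call these rows $w_1,\dots,w_k$. There is $\Lambda\in\mathcal A$ with $\Lambda^Tw_i\ne0$ for all $i$. Otherwise the union of the hyperplanes $w_i^\perp$ would contain all ranges. By minimality of $L_1\cup\dots\cup L_m$ it would contain $L$, and $L$ would be a finite union of proper subspaces.

For this $\Lambda$ we have $(gT^*)\Lambda\ne(g'T^*)\Lambda$ whenever $g$ and $g'$ are inequivalent. Choose $F\in C_c^\infty$ equal to one near $(gT^*)\Lambda$ for $g\in\Gamma$, and equal to zero near $(gT^*)\Lambda$ for $g\notin\Gamma$. For a small ball $O$, (6) becomes (7).

*In the third step* we recall an approximation in $\mathcal W$. Let $E$ be a linear subspace of $\mathbb R^{n\times p}$, and let $\chi\in C_c^\infty(E^\perp)$ equal one near zero. Put $\chi_\eta(T)=\chi(T^\perp/\eta)$, where $T^\perp$ is the projection of $T$ onto $E^\perp$. Then

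$$\Phi\in\mathcal W,\quad\Phi=0\text{ on }E\qquad\Longrightarrow\qquad\|\Phi\chi_\eta\|\to0\quad(\eta\to0).\tag{8}$$

This is trivial if $E$ is the whole space. Otherwise write $\Phi=\hat\theta$ and $\chi=\hat k$, and use coordinates $(y,z)\in E\times E^\perp$. The assumption means that $\int\theta(y,z)\,dz=0$ for almost all $y$. With $k_\eta(z)=\eta^{\dim E^\perp}k(\eta z)$, the function $\Phi\chi_\eta$ is therefore the Fourier transform of

$$(y,z)\mapsto\int\theta(y,z')\big(k_\eta(z-z')-k_\eta(z)\big)\,dz'.$$

The $L_1$ norm of this function is at most

$$\iint|\theta(y,z')|\cdot\|k(\cdot-\eta z')-k\|_1\,dz'\,dy,$$

which tends to zero by dominated convergence.

*In the fourth step* we show that the bounded functional

$$K(\Psi)=\sum_{g\in G}I_g\big((\Theta\circ g)\cdot\Psi\big)\qquad(\Psi\in\mathcal W)$$

is zero. Its restriction to $C_c^\infty$ is a generalized function. Suppose that its support $\Sigma$ is not empty.

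Choose $T^*\in\Sigma$ for which the number of pairs $(g,g')$ with $T^*\in E_{g,g'}$ is minimal. Let $E$ be the intersection of these subspaces. Take $O$ as in the second step, so small that it meets none of the other $E_{g,g'}$. A point of $\Sigma\cap O$ lies only in subspaces which contain $T^*$, and by minimality it lies in all of them. Hence $\Sigma\cap O\subseteq E$.

Let $\Psi\in C_c^\infty(O)$. The support of $\Psi(1-\chi_\eta)$ does not meet $\Sigma$, so $K(\Psi)=K(\Psi\chi_\eta)$. Choose a representative $g_\Gamma$ of every class, and apply (7) to $(\Theta\circ g_\Gamma)\Psi\chi_\eta$. This gives

$$K(\Psi)=\sum_\Gamma\sum_{g\in\Gamma}I_g\big((\Theta\circ g-\Theta\circ g_\Gamma)\,\chi_\eta\,\Psi\big).$$

For $T\in E$ and $g\in\Gamma$, the matrices $gT$ and $g_\Gamma T$ form an $L$-trade. Since $Q\in\mathcal B_n(L)$, the function $\Theta\circ g-\Theta\circ g_\Gamma$ vanishes on $E$. By (8) the right side tends to zero as $\eta\to0$.

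Thus $K$ vanishes on $O$, which contradicts $T^*\in\Sigma$. So $\Sigma$ is empty, and $K=0$ on $\mathcal W$ by density.

*In the fifth step* we take $\Psi_\eta(T)=e^{-\eta|T|^2}$. This function is invariant under $G$, so $0=K(\Psi_\eta)=|G|\cdot I(\Theta\Psi_\eta)$. As $\eta\to0$ we have $\Theta\Psi_\eta\to\Theta$ in $\mathcal W$. Hence $\beta_h(Q)-\alpha=I(\Theta)=0$, which proves a).

*In the sixth step* we construct the tests of b). For a trade $(T,T')$ of size $k$ and two disjoint groups $x,x'$ of $k$ observations, consider

$$\tfrac14\operatorname{Re}\Big[\big(e^{i\langle T,x\rangle}-e^{i\langle T',x\rangle}\big)\overline{\big(e^{i\langle T,x'\rangle}-e^{i\langle T',x'\rangle}\big)}\Big].$$

This statistic has absolute value at most one. Its expectation is $\frac14|\prod_i\varphi_Q(t_i)-\prod_i\varphi_Q(t_i')|^2$.

For each $r$ and each size, fix a countable dense set of $L_r$-trades. Select one of these trades for every $r$, and multiply the $m$ statistics, computed from disjoint observations. Enumerate all such products as $\kappa_1,\kappa_2,\dots$. Their expectations are always nonnegative, and all are zero if $Q\in\mathcal B$. If $Q\notin\mathcal B$, at least one is positive, by continuity of $\varphi_Q$.

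Form $b=\lfloor\sqrt n\rfloor$ disjoint blocks of $b$ observations. In each block compute $\kappa=\sum_\nu2^{-\nu}\kappa_\nu$, summing over those $\kappa_\nu$ which need at most $b$ observations. Then toss a coin with success probability $(1+\kappa)/2$.

The number of successes is binomial with parameters $b$ and $(1+\mathbf E\kappa)/2$. Let $h_n$ be the randomized one-sided binomial test of size exactly $\alpha$ for success probability $1/2$. The success probability is always at least $1/2$, and it equals $1/2$ on $\mathcal B$. For $Q\notin\mathcal B$ it is eventually bounded away from $1/2$. This proves b). □

### 4.4 Proof of Theorem 3.

a) It suffices to derive (4) from $Q\in\mathcal B_4(L)$. Let $f$ be the continuous logarithm of $\varphi_Q$ with $f(0)=0$, and write $\Delta_uf(t)=f(t+u)-f(t)$. For $w\in L^\perp$ and $j\ne k$, the two lists of rows

$$\begin{array}{llll}t+w+xe_j+ye_k,&t+w,&t+xe_j,&t+ye_k;\\ t+xe_j+ye_k,&t,&t+w+xe_j,&t+w+ye_k\end{array}$$

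form a trade. Hence $\Delta_w\Delta_{xe_j}\Delta_{ye_k}f(t)\in2\pi i\mathbb Z$. This expression is continuous and vanishes for $x=0$, so it is zero.

If $w_j=0$, the rows $t+w+xe_j,\ t$ and $t+xe_j,\ t+w$ also form a trade. In the same way this gives $\Delta_w\Delta_{xe_j}f=0$. In the sense of generalized functions we obtain

$$\partial_w\partial_j\partial_kf=0\qquad(w\in L^\perp,\ j\ne k),\tag{9}$$

$$\partial_w\partial_jf=0\qquad(w\in L^\perp,\ w_j=0).\tag{10}$$

If $w_j=0$ for all $w\in L^\perp$, put $f_j=0$. Otherwise choose $u^j\in L^\perp$ with $j$-th entry one. By (9), $\partial_{u^j}\partial_jf$ depends on $t_j$ only, so it equals $f_j''(t_j)$ for a generalized function $f_j$ on $\mathbb R$. Applying (10) to $w-w_ju^j$, or to $w$ in the first case, gives

$$\partial_w\partial_jf=w_jf_j''(t_j)\qquad(w\in L^\perp,\ j=1,\dots,p).$$

Put $f_0=f-\sum_jf_j(t_j)$. All partial derivatives of $\partial_wf_0$ vanish. So $\partial_wf_0$ is a constant which depends linearly on $w$, say $\sum_jc_jw_j$. After adding $c_jt_j$ to $f_j$, we may assume that $f_0$ is invariant under translations by $L^\perp$.

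It remains to check continuity. If $u^j$ is not defined, $f_j$ is linear. Otherwise

$$f(t)-f(t+xu^j)=\sum_{k=1}^p\big(f_k(t_k)-f_k(t_k+xu_k^j)\big).\tag{11}$$

Integrate (11) in $x$ and in all $t_k$, $k\ne j$, against $C_c^\infty$ functions with integral one. The left side becomes a continuous function of $t_j$. The right side becomes $f_j$ plus a smooth function. So all $f_j$ are continuous, hence so is $f_0$, and $\psi_j=e^{f_j}$ satisfies (4).

b) The equation $\rho(Q,\Lambda)=0$ says that

$$\varphi_Q(sv_J+xw_J+r)\,\varphi_Q(sv_J+x'w_J+r')=\varphi_Q(sv_J+x'w_J+r)\,\varphi_Q(sv_J+xw_J+r')\tag{12}$$

for all $J\in\mathcal J$, all real $s,x,x'$, and all $r,r'$ which vanish on $J$. These are identities (3) of size two. So it suffices to derive (9) and (10) from (12).

Every $t$ has the form $sv_J+xw_J+r$. Taking logarithms as above, we get $\partial_{w_J}\partial_jf=0$ for $j\notin J$. Every $w\in L^\perp$ with $w_j=0$ is a linear combination of vectors $w_J$ with $j\notin J$. This proves (10).

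Let $j\ne k$. Since $d,l\ge3$, some $J\in\mathcal J$ contains $j$ but not $k$. Hence every $w\in L^\perp$ is the sum of a multiple of $w_J$, whose $k$-th entry is zero, and a vector of $L^\perp$ whose $j$-th entry is zero. Thus (10) implies (9).

c) After rescaling the coordinates we may assume that all coefficients are one.

Consider the bipartite graph on two copies of $\mathbb Z+\sqrt2\,\mathbb Z$ in which $x$ and $y$ are adjacent if $x+y\in\{0,1,\sqrt2\}$. This is the hexagonal lattice. It contains a chordless cycle of some length $2k>2n$, e.g., the boundary of a large hexagonal patch. Let $B_1$ and $B_2$ be its two vertex classes. For large $M$ put

$$C_1=\{0\}\cup\pm(M+B_1),\qquad C_2=\{0\}\cup\pm(3M+B_2),\qquad C_0=\{0\}\cup\pm(4M+\{0,1,\sqrt2\}).$$

Then

$$S:=\{(x,y)\in C_1\times C_2:x+y\in C_0\}=\{(0,0)\}\cup S_+\cup(-S_+),$$

where $S_+$ consists of the $2k$ edges of the cycle, shifted by $(M,3M)$. We regard $C_1\times C_2$ as a subset of $\mathbb R^p$ by appending zeros.

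Fix $s^*\in S_+$ and $\eta=1/(4k+2)$. Let $\omega(0)=1$ and $\omega(\pm s^*)=2\eta$, and let $\omega=\eta$ elsewhere on $S$. Let $P\in\mathcal M(\Lambda)$ have errors with characteristic function $\max\{0,1-|t|/\delta\}$. We take $\delta$ so small that distinct elements of $C_1+C_2$ differ by more than $2d\delta$.

Let $Q$ have density $\sum_{s\in S}\omega(s)\cos(s^Tv)\ge0$ with respect to $P$. Then

$$\varphi_Q(t)=\sum_{s\in S}\omega(s)\,\varphi_P(t-s),$$

and the summands have disjoint supports. In particular $\varphi_Q(0)=1$, and $Q$ has a Lebesgue density because $P$ has one.

Let $(T,T')$ be a trade of size $n$. To verify (3), we may assume by symmetry that its left side is nonzero. Then $t_i=s_i+r_i$ with $s_i\in S$ and $\|r_i\|_\infty<\delta$. Applying the column permutations to both parts gives $t_i'=s_i'+r_i'$ with $s_i'\in C_1\times C_2$ and $\|r_i'\|_\infty<\delta$.

The first $d$ coordinates of $t_i$ and $t_i'$ have the same sum. By the choice of $\delta$, the same holds for $s_i$ and $s_i'$. Hence $s_i'\in S$, and the rows $r_i$ and $r_i'$ form a trade. It follows that $\prod_i\varphi_P(r_i)=\prod_i\varphi_P(r_i')$.

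For each edge in $S_+$, subtract its multiplicity among the $s_i'$ from its multiplicity among the $s_i$. These differences sum to zero at each vertex, so they alternate between $c$ and $-c$ around the cycle. If $c\ne0$, there would be at least $k>n$ rows. So $c=0$, and the same holds for $-S_+$. Therefore $\prod_i\omega(s_i)=\prod_i\omega(s_i')$, and $Q\in\mathcal B_n(L)$.

Finally, consider the two perfect matchings of the cycle. They use the same vertices, so the sum of $x+y$ over their edges is the same. As $\sqrt2$ is irrational, each of the three values of $x+y$ occurs equally often in both. In a suitable order their edges therefore form a trade of size $k$. The two sides of (3) are then $2\eta^k$ and $\eta^k$, so $Q\notin\mathcal B_\infty(L)$. □
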